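\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage[margin=1in]{geometry}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cC}{\mathcal C}

\title{When Decoder Ties Matter: Interval Separation and the Tightness of the Generalised Poor--Verd\'u Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal decoder fails either because a wrong codeword is strictly more probable than the transmitted one, or because a tie is broken the wrong way. The limiting form of the generalised Poor--Verd\'u bound counts only failures of the first kind. On the binary symmetric channel it is known to lie within a factor $O(n)$ of the true error probability at blocklength $n$, while on the erasure channel it can vanish. We determine its accuracy on every discrete memoryless channel. The answer is decided by the two endpoints of the log-likelihood ratio of each pair of input letters. If the endpoints coincide for some pair, there are codes whose bound is zero and whose error probability tends to one. Otherwise the bound is correct up to a constant factor for every code, prior and blocklength, and the best constant equals its value at blocklength one. On the binary symmetric channel with crossover probability $p$, the sharp factor is $1/p$. Under the same condition we prove a tilted form of the Poor--Verd\'u conjecture, which is false as originally posed: the tilted information-spectrum exponent converges to the reliability function at every continuity point of the latter. We also show that ties leave error exponents unchanged on broad classes of channels with memory, including the Gilbert--Elliott channel.
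\end{abstract}

\section{Introduction}
\label{sec:introduction}

Decoding a message means scoring every codeword against the received word and keeping the best one. On a discrete channel the scores take few values, so several codewords often share first place. A lower bound on the error probability is easier to obtain if these occasions are all counted as successes. This paper asks how much of the error probability is lost by doing so.

The question arises from a conjecture of \citet{pv}. They bounded the reliability function of a channel by a large-deviations exponent of the information density, and conjectured that the bound is tight. It is not \citep{acr,polyanskiy}. \citet{ca} generalised the bound by raising the posterior to a power $\theta\ge1$. As $\theta\to\infty$, their bound on the error probability becomes the probability that the transmitted word is strictly beaten \citep{ccah20}. It is therefore exact in the absence of ties. On the erasure channel with equiprobable codewords, every error is a tie and the bound is zero. \citet{ccah22} proved that on the binary symmetric channel (BSC) the bound loses a factor at most linear in the blocklength, and \citet{cca} extended this to arbitrary priors. These results leave open which channels behave like the BSC, whether the linear factor is necessary, and whether tilting repairs the original conjecture on discrete channels.

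We answer these questions with an idea from the evaluation of classifiers. \citet{source}, which we call the source paper, asks how large a penalty must be added to incorrect predictions before every correct prediction outscores every incorrect one. It reduces this to two numbers: the worst score of a correct prediction and the best score of an incorrect one. The two ranges of scores are separated, overlap, or meet in one point. The width of the overlap gives the penalty, and the treatment of ties is decisive when the ranges just meet. We apply this trichotomy to the log-likelihood ratio of two input letters. Our task is then to show that a condition on pairs of letters controls ties among exponentially many codewords.

The contributions are as follows, with the central one first.
\begin{itemize}
\item For every discrete memoryless channel, the exact worst-case fraction of the error probability that remains when ties are counted as successes (Theorem~\ref{thm:main}). It does not depend on the blocklength, and it is positive exactly when no two ranges meet in one point.
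\item A closed form for the infimal penalty on wrong codewords at which this fraction drops to zero (Proposition~\ref{prop:threshold}).
\item A proof of the Poor--Verd\'u conjecture in the limit of large tilt, for every channel with a positive infimal penalty (Theorem~\ref{thm:pv}).
\item A constant-factor bound for channels with finite memory, and a polynomial one for channels with a hidden state (Theorems~\ref{thm:markov} and~\ref{thm:hidden}).
\end{itemize}

Sections~\ref{sec:preliminaries} and~\ref{sec:related} give definitions and earlier work. Section~\ref{sec:letter} treats one use of the channel, and Section~\ref{sec:block} passes to all blocklengths. Section~\ref{sec:published} draws the consequences for the published bounds. Section~\ref{sec:memory} adds memory, and Sections~\ref{sec:discussion}--\ref{sec:conclusion} discuss the scope of the results.

\section{Preliminaries}
\label{sec:preliminaries}

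A discrete memoryless channel $W$ has finite alphabets $\cX$ and $\cY$, and $W^n(y|x)=\prod_{i=1}^nW(y_i|x_i)$. We write $q=|\cX|$, and $w$ for the smallest positive entry of $W$. Logarithms are natural. Two distinct input letters are \textit{confusable} if some output has positive probability under both. We assume that a confusable pair exists, since otherwise there are no errors.

A prior is a distribution $\pi$ on $\cX^n$. A code is a subset of $\cX^n$, and carries the uniform prior unless another is specified. Put
\[
F(x,y)=\pi(x)W^n(y|x),\qquad G(y)=\max_xF(x,y),\qquad M(y)=\{x:F(x,y)=G(y)\},
\]
and let $(X,Y)$ have law $F$. We borrow the source paper's names for three ways of counting a tie.

\medskip\noindent\textbf{Definition (Convention A).} A tie is a success: $P_A=\Pr[X\notin M(Y)]$.

\medskip\noindent\textbf{Definition (Convention B).} The decoder outputs one member of $M(Y)$. Its error probability is
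\begin{equation}\label{eq:PB}
P_B=\sum_y\Big[\sum_xF(x,y)-G(y)\Big],
\end{equation}
which is the minimum over all decoders.

\medskip\noindent\textbf{Definition (Convention C).} A tie is a failure: $P_C=\Pr[M(Y)\ne\{X\}]$.

\medskip
Directly from the definitions,
\begin{equation}\label{eq:ties}
P_B-P_A=\sum_y\big(|M(y)|-1\big)G(y).
\end{equation}
Since $k\le2(k-1)$ for $k\ge2$, we also have $P_A\le P_B\le P_C\le2P_B-P_A$. Conventions B and C thus agree within a factor of two, and only Convention A is in question.

\medskip\noindent\textbf{Example.} For the code $\{01,10\}$ on a BSC with crossover probability $p<\frac12$,
\[
P_A=p^2,\qquad P_B=p,\qquad P_C=2p-p^2.
\]
For the same code on an erasure channel with erasure probability $p$, the three values are $0$, $p^2/2$ and $p^2$.

\medskip
For $\lambda\ge0$, say that $x$ is \textit{$\lambda$-beaten} at $y$ if $F(x,y)>0$ and $G(y)>e^\lambda F(x,y)$. The \textit{penalised error} is
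\[
P_A^\lambda=\Pr[X\text{ is $\lambda$-beaten at }Y].
\]
This is the error under Convention A after a penalty $\lambda$ is added to the logarithmic score $-\log F$ of every wrong word. In particular $P_A^0=P_A$. Both $P_A^\lambda$ and $P_B$ are homogeneous of degree one in $\pi$, so we also use them for unnormalised non-negative weights.

\section{Related work}
\label{sec:related}

Three lines of work bear on the problem: the bounds in which it arose, direct studies of ties, and the comparison of score ranges.

\subsection{Information-spectrum bounds}

Let $p_\theta(x|y)=F(x,y)^\theta/\sum_{x'}F(x',y)^\theta$ be the tilted posterior. \citet{ca} proved that, for $\theta\ge1$ and $0\le\alpha\le1$,
\begin{equation}\label{eq:gpv}
P_B\ge(1-\alpha)\Pr[p_\theta(X|Y)\le\alpha].
\end{equation}
The case $\theta=1$ is due to \citet{pv}. Letting $\theta\to\infty$ and then $\alpha\to0$ turns the right side into $P_A$ \citep{ccah20}. Chen and Alajaji deduced a multi-letter expression for the reliability function of a class of channels that includes the finite-input Gaussian channel. At $\theta=1$, the resulting exponent is loose for the erasure channel \citep{acr}, and it coincides with the sphere-packing exponent on discrete memoryless channels \citep{polyanskiy}. \citet{vv} showed that a related bound is exact for each fixed code once an auxiliary output distribution is optimised.

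\subsection{Decoder ties}

The closest results are the bounds $P_B\le(1+O(n))P_A$ for the BSC \citep{ccah22,cca}. The idea of charging a tie to a strict error at a nearby output comes from those papers, and we use it in Lemma~\ref{lem:distance} and Section~\ref{sec:memory}. Our main theorem rests on an exact decomposition of $P_B$ instead. \citet{hke} study the effect of ties on finite-blocklength achievability bounds. Table~\ref{tab:position} summarises the comparison.

\begin{table}[htbp]
\centering
\caption{Upper bounds on $P_B/P_A$ that hold for all codes of length $n$.}
\label{tab:position}
\begin{tabularx}{\textwidth}{lYlY}
\hline
Result & Channel & Prior & Bound\\
\hline
\citet{ccah22} & BSC & uniform & $O(n)$\\
\citet{cca} & BSC & any & $O(n)$\\
Corollary~\ref{cor:bsc} & BSC & any & $1/p$, sharp\\
Theorem~\ref{thm:main} & any memoryless & any & exact worst case\\
Theorem~\ref{thm:markov} & positive, finite memory & any & $O(1)$\\
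Theorem~\ref{thm:hidden} & positive, invertible hidden state & any & polynomial in $n$\\
\hline
\end{tabularx}
\end{table}

\subsection{Separation of score ranges}

The requirement that correct predictions outscore incorrect ones was introduced by \citet{agw}. Its reduction to two endpoints, and the resulting infimal penalty, are from the source paper. In channel coding, \citet{bgd} compare the analogous endpoints of a decoding metric to decide whether the mismatched zero-error capacity is positive, and observe that tie-breaking matters in the boundary case. Their question is whether an error probability can vanish. Ours is the ratio of two error probabilities for an arbitrary code.

\section{Ties as interval separation}
\label{sec:letter}

\subsection{The two endpoints}

Fix distinct letters $s,t$. Score an output $z$ by $S(z)=\log\big(W(z|t)/W(z|s)\big)$, so that small scores favour $s$. Define
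\[
\Sigma_\psi(s,t)=\max_{z:\,W(z|s)>0}S(z),\qquad \Sigma_\xi(s,t)=\min_{z:\,W(z|t)>0}S(z).
\]
These are the worst score that can occur when $s$ is correct and the best that can occur when it is incorrect. If $s,t$ are not confusable, the endpoints are $-\infty$ and $+\infty$, and the ranges are separated. Otherwise they are the maximum and minimum of $S$ on the common support of the two rows. We then say that $s,t$ \textit{overlap} if $\Sigma_\psi>\Sigma_\xi$, and \textit{touch} if $\Sigma_\psi=\Sigma_\xi$.

Two confusable letters touch exactly when their rows are proportional on the common support. This happens for the erasure channel and the Z-channel. If all entries of $W$ are positive, it happens only for identical rows.

\begin{proposition}\label{prop:pair}
Let $n=1$, and let the prior be supported on exactly two letters $s,t$, which are confusable. Then $P_B>0$. Some such prior has $P_A^\lambda=0$ if and only if $2\lambda\ge\Sigma_\psi(s,t)-\Sigma_\xi(s,t)$.
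\end{proposition}

\begin{proof}
A common output contributes positively to \eqref{eq:PB}. Outside the common support no letter is $\lambda$-beaten. On it, $\log\big(F(t,z)/F(s,z)\big)=S(z)-\tau$, where $\tau=\log(\pi(s)/\pi(t))$ can be any real number. Hence $P_A^\lambda=0$ if and only if $\Sigma_\psi-\lambda\le\tau\le\Sigma_\xi+\lambda$.
\end{proof}

\subsection{The infimal penalty}

Define the \textit{infimal penalty} and the \textit{single-letter ratio} of $W$ by
\[
\lambda^\ast=\frac12\min_{s,t\text{ confusable}}\big[\Sigma_\psi(s,t)-\Sigma_\xi(s,t)\big],
\qquad
\kappa_\lambda=\inf_\rho\frac{P_A^\lambda(\rho)}{P_B(\rho)},
\]
where $\rho$ ranges over priors on $\cX$ with $P_B(\rho)>0$. Thus $\lambda^\ast>0$ exactly when no two letters touch.

\begin{proposition}\label{prop:threshold}
If $0\le\lambda<\lambda^\ast$, then $\kappa_\lambda\ge w$. If $\lambda\ge\lambda^\ast$, then $\kappa_\lambda=0$.
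\end{proposition}

\begin{proof}
The second claim follows from Proposition~\ref{prop:pair}. For the first, fix $\rho$ and let $U$ be the set of letters that are $\lambda$-beaten at some output. Then $P_A^\lambda\ge w\rho(U)$. By Proposition~\ref{prop:pair}, of any two confusable letters with positive weight, one is $\lambda$-beaten by the other somewhere. The letters of positive weight outside $U$ therefore have disjoint supports. Some decoder is always correct on them, so $P_B\le\rho(U)$.
\end{proof}

\subsection{A closed form for symmetric channels}

\begin{proposition}\label{prop:symmetric}
Let $\cY=\cX$, $W(s|s)=1-p$, and $W(z|s)=\beta:=p/(q-1)$ for $z\ne s$, where $0<p<1-1/q$. Then $\kappa_0=\min\{p,2/q\}$.
\end{proposition}

\begin{proof}
Order the letters so that $\rho_1\ge\dots\ge\rho_q$. Then $G(1)=(1-p)\rho_1$, and $G(s)=\max\{(1-p)\rho_s,\beta\rho_1\}$ for $s\ge2$. By \eqref{eq:PB},
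\[
P_B=\sum_{s\ge2}\big[p\rho_s+\min\{(1-p)\rho_s,\beta\rho_1\}\big].
\]
If $\rho_s<\rho_1$, the term for $s$ is at most $\rho_s$, and the input--output pairs $(s,z)$ with $z\ne s$ contribute $p\rho_s$ to $P_A$. If $\rho_s=\rho_1$, the term is $q\beta\rho_1$, and the pairs $(s,1)$ and $(1,s)$ contribute $2\beta\rho_1$. No pair is used twice, so $P_A\ge\min\{p,2/q\}P_B$. The weights $(1-p,\beta,0,\dots,0)$ give ratio $p$, and the weights $(1,1,0,\dots,0)$ give ratio $2/q$.
\end{proof}

\section{The penalised error at every blocklength}
\label{sec:block}

\subsection{A chain rule}

Arrange the words in their prefix tree, and find the best word by a knockout tournament in which each node keeps the best survivor of its children. This is the survivor recursion of \citet{viterbi}, run on a tree. Every losing word is eliminated at exactly one node. The survivors that compete at a node branching on coordinate $i$ do not depend on $y_i$, so each node faces a decoding problem of blocklength one.

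Formally, let $1\le i\le n$, let $u\in\cX^{i-1}$, and let $y_{-i}$ list all outputs except the $i$th. Define weights on $\cX$ by
\[
\rho^{i,u,y_{-i}}(s)=\max_{x\text{ with prefix }us}\ \pi(x)\prod_{l\ne i}W(y_l|x_l).
\]

\begin{lemma}[chain rule]\label{lem:chain}
For every prior $\pi$ on $\cX^n$ and every $\lambda\ge0$,
\[
P_B(\pi)=\sum_{i,u,y_{-i}}P_B\big(\rho^{i,u,y_{-i}}\big),
\qquad
P_A^\lambda(\pi)\ge\sum_{i,u,y_{-i}}P_A^\lambda\big(\rho^{i,u,y_{-i}}\big).
\]
\end{lemma}

\begin{proof}
For a prefix $u$, let $G_u(y)$ be the maximum of $F(x,y)$ over words with that prefix. Then $G_u=\max_sG_{us}$. The empty prefix gives $G$, and a full word $x$ gives $F(x,\cdot)$. Telescoping over the levels of the tree,
\begin{equation}\label{eq:telescope}
\sum_xF(x,y)-G(y)=\sum_{i=1}^n\sum_{u\in\cX^{i-1}}\Big[\sum_sG_{us}(y)-\max_sG_{us}(y)\Big].
\end{equation}
All words with prefix $us$ share the factor $W(y_i|s)$, so
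\begin{equation}\label{eq:factor}
G_{us}(y)=\rho^{i,u,y_{-i}}(s)\,W(y_i|s).
\end{equation}
The bracket in \eqref{eq:telescope}, summed over $y_i$, is therefore $P_B(\rho^{i,u,y_{-i}})$. This proves the identity.

By \eqref{eq:factor}, the right side of the inequality equals
\begin{equation}\label{eq:nodes}
\sum_y\ \sum_{us:\ G_u(y)>e^\lambda G_{us}(y)>0}G_{us}(y).
\end{equation}
Fix $y$. For each node $us$ in the inner sum, choose a word $x$ with that prefix and with $F(x,y)=G_{us}(y)$. Since $G\ge G_u$, this word is $\lambda$-beaten at $y$.

No word is chosen twice. Indeed, suppose $x$ is chosen for two nodes $us$ and $u's'$, the first being shorter. Both are prefixes of $x$, so $us$ is a prefix of $u'$, and
\[
F(x,y)=G_{us}(y)\ge G_{u'}(y)>e^\lambda G_{u's'}(y)=e^\lambda F(x,y),
\]
which is impossible. Hence \eqref{eq:nodes} is at most $P_A^\lambda(\pi)$.
\end{proof}

\subsection{The exact constant}

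\begin{theorem}\label{thm:main}
For every discrete memoryless channel, every $\lambda\ge0$ and every $n\ge1$,
\[
\inf_\pi\frac{P_A^\lambda(\pi)}{P_B(\pi)}=\kappa_\lambda,
\]
where $\pi$ ranges over priors on $\cX^n$ with $P_B(\pi)>0$. This constant is at least $w$ if $\lambda<\lambda^\ast$, and is zero otherwise.
\end{theorem}

\begin{proof}
By homogeneity, $P_A^\lambda(\rho)\ge\kappa_\lambda P_B(\rho)$ for all non-negative weights $\rho$ on $\cX$. Applying this to each term in Lemma~\ref{lem:chain} gives $P_A^\lambda(\pi)\ge\kappa_\lambda P_B(\pi)$. Conversely, appending one fixed suffix to every letter turns a prior on $\cX$ into a prior on $\cX^n$ with the same two error probabilities. The last sentence is Proposition~\ref{prop:threshold}.
\end{proof}

\subsection{The characterisation}

Proposition~\ref{prop:pair} exploits a touching pair by tuning the prior. For long codes no tuning is needed.

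\begin{corollary}\label{cor:dichotomy}
Every discrete memoryless channel satisfies exactly one of the following.
\begin{enumerate}
\item[(i)] No two letters touch, and $wP_B\le P_A\le P_B$ for every blocklength and prior.
\item[(ii)] Two letters touch, and there are codes with uniform priors and rates tending to $\log2$ for which $P_A=0$ and $P_B\to1$.
\end{enumerate}
In particular, ties leave the error exponent of every sequence of codes unchanged if and only if no two letters touch.
\end{corollary}

\begin{proof}
Case (i) is Theorem~\ref{thm:main} at $\lambda=0$. Suppose $s,t$ touch, with $W(z|t)=cW(z|s)$ on the common support. Let $\cC$ consist of the words in $\{s,t\}^n$ with exactly $\lfloor n/2\rfloor$ letters $s$. For $x,x'\in\cC$, the pairs $(x_i,x_i')=(s,t)$ and $(t,s)$ occur equally often. If both words have positive likelihood at $y$, the factors $c$ and $1/c$ cancel and the likelihoods are equal. So $P_A=0$, for $\cC$ and for each of its subcodes.

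Let $\mu=\sum_z\min\{W(z|s),W(z|t)\}>0$. Since $|\cC|\ge2^n/(n+1)$,
\[
1-P_B\le\frac1{|\cC|}\Big(\sum_z\max\{W(z|s),W(z|t)\}\Big)^n\le(n+1)\Big(1-\frac\mu2\Big)^n\to0.\qedhere
\]
\end{proof}

\subsection{Larger penalties}

Overlap widths add over the coordinates in which two words differ. A minimum distance therefore allows a proportionally larger penalty.

\begin{lemma}\label{lem:distance}
Let $1\le k\le n$ and $0\le\lambda<k\lambda^\ast$. If distinct words in the support of $\pi$ differ in at least $k$ coordinates, then
\[
P_B\le\binom nk w^{-k}P_A^\lambda.
\]
\end{lemma}

\begin{proof}
Call $(x,y)$ \textit{exposed} if $x$ is $\lambda$-beaten at some $y'$ that agrees with $y$ outside a set of $k$ coordinates. Suppose $x\ne x'$ and both $F(x,y)$ and $F(x',y)$ are positive. Choose a set $T$ of $k$ coordinates in which the words differ. For $i\in T$ the letters $x_i,x_i'$ are confusable, since both can produce $y_i$. Let these $k$ outputs vary over the respective common supports. The largest and smallest values of $\log\big(F(x',\cdot)/F(x,\cdot)\big)$ then differ by at least $2k\lambda^\ast>2\lambda$, so one of them exceeds $\lambda$ in absolute value. Thus $(x,y)$ or $(x',y)$ is exposed.

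At each $y$, at most one word of positive mass is therefore unexposed. Decoding to that word shows that $P_B$ is at most the total mass of exposed pairs. Finally, suppose $x$ is $\lambda$-beaten at $y'$ and $|T|=k$. The pairs $(x,y)$ with $y=y'$ outside $T$ have total mass
\[
\pi(x)\prod_{i\notin T}W(y_i'|x_i)\le w^{-k}F(x,y').
\]
Summing over $T$ and $(x,y')$ completes the proof.
\end{proof}

\section{Relation to the published bounds}
\label{sec:published}

\subsection{The binary symmetric channel}

\begin{corollary}\label{cor:bsc}
On the BSC with crossover probability $0<p<\frac12$, every prior at every blocklength satisfies
\[
P_A\le P_B\le\frac1p\,P_A,\qquad P_C\le\frac{2-p}p\,P_A.
\]
Both upper bounds are attained by two equiprobable words at distance two.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}, Proposition~\ref{prop:symmetric} at $q=2$, and $P_C\le2P_B-P_A$. Equality is the example of Section~\ref{sec:preliminaries}.
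\end{proof}

This replaces the linear factor of \citet{ccah22} and \citet{cca} by the best possible constant.

\subsection{The reliability function}

For $R<\log q$, let $P^\ast(n,R)$ be the least value of $P_B$ over codes with at least $e^{nR}$ words. The reliability function is
\[
E(R)=\limsup_{n\to\infty}-\frac1n\log P^\ast(n,R)\in[0,\infty].
\]
Define $E_A(R)$ in the same way with $P_A$ in place of $P_B$. This is the upper bound on $E(R)$ given by the limiting form of \eqref{eq:gpv}.

\begin{corollary}
If no two letters touch, then $E_A(R)=E(R)$ at every rate. If two letters touch and the zero-error capacity is zero, then $E(R)<E_A(R)=\infty$ for $0<R<\log2$.
\end{corollary}

\begin{proof}
Corollary~\ref{cor:dichotomy} gives everything except the finiteness of $E(R)$. The zero-error capacity is zero exactly when all pairs of letters are confusable. In that case every code with at least two words has $P_B\ge(w/q)^n$.
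\end{proof}

\subsection{The Poor--Verd\'u conjecture with a large tilt}

The exponent $E_A$ sends $\theta$ to infinity before $n$, and it still optimises over codes. The original conjecture fixes the information density and optimises over all input distributions. We now treat that form. For a prior $\pi$, the tilted information density of \citet{ca} is
\[
j_\theta(x;y)=\log\frac{W^n(y|x)^\theta}{\sum_{x'}\pi(x')W^n(y|x')^\theta}.
\]
Put
\[
E_\theta(R)=\limsup_{n\to\infty}\ \sup_\pi\ -\frac1n\log\Pr[j_\theta(X;Y)\le nR].
\]
Apart from the choice of upper or lower limits, the conjecture was that $E_1=E$. Write $h$ for the binary entropy function.

\begin{theorem}\label{thm:pv}
Suppose no two letters touch. Let $\theta\ge1$ be large enough that $\delta:=\log q/(\theta\lambda^\ast)<\frac12$, and put $\varepsilon=2h(\delta)+\delta\log(q/w)$. For $0<R<R'<\log q$,
\[
E(R')\le E_\theta(R)\le E(R-\varepsilon)+\varepsilon.
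\]
Consequently $\lim_{\theta\to\infty}E_\theta(R)=E(R)$ at every continuity point of $E$ in $(0,\log q)$, and so at all but countably many rates.
\end{theorem}

\begin{proof}
\textit{Lower bound.} Let $\pi$ be uniform on a code $\cC$ attaining $P^\ast(n,R')$. Then $j_\theta=\log|\cC|+\log p_\theta$. For large $n$, the event $j_\theta\le nR$ implies $p_\theta\le\frac12$. By \eqref{eq:gpv} its probability is at most $2P^\ast(n,R')$.

\textit{Upper bound.} Set
\[
\lambda=\frac{n\log q}\theta=\delta n\lambda^\ast,\quad k=\lfloor\delta n\rfloor+1,\quad N=\lceil\log_2(4q^n)\rceil,\quad V=\sum_{l<k}\binom nl(q-1)^l.
\]
Then $\lambda<k\lambda^\ast$. We have $V\le e^{nh(\delta)}(q-1)^{\delta n}$ and $\binom nk=e^{nh(\delta)+o(n)}$. Hence, for all large $n$,
\begin{equation}\label{eq:large}
4NV\binom nkw^{-k}\le e^{n\varepsilon}\qquad\text{and}\qquad\log4\le nR.
\end{equation}
Fix such an $n$ and any prior $\pi$, and let $\eta=\Pr[j_\theta\le nR]$. It suffices to prove
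\begin{equation}\label{eq:goal}
\eta\ge e^{-n\varepsilon}P^\ast(n,R-\varepsilon).
\end{equation}
By \eqref{eq:large} this holds if $\eta>\frac14$, so assume $\eta\le\frac14$.

We first extract a code from $\pi$. Since $j_\theta(x;y)\le-\log\pi(x)$, the words with $\pi(x)\ge e^{-nR}$ have total mass at most $\frac14$. So do the words with $\pi(x)<q^{-n}/4$. Divide the remaining words into $N$ classes according to the interval $[2^{-l},2^{1-l})$, $1\le l\le N$, that contains $\pi(x)$. Each word has $V-1$ others at distance less than $k$, so greedy colouring divides each class into at most $V$ codes of minimum distance at least $k$. One of the resulting codes, $\cC$, has $\pi(\cC)\ge1/(2NV)$. Its weights are below $e^{-nR}$ and within a factor two of each other. Therefore
\[
|\cC|\ge\frac{e^{nR}}{2NV}\ge e^{n(R-\varepsilon)},\qquad
\pi(x)\ge\frac1{4NV|\cC|}\quad\text{for all }x\in\cC.
\]

Suppose $x$ is $\lambda$-beaten at $y$ under the uniform prior on $\cC$. Then some $x'\in\cC$ has $W^n(y|x')>e^\lambda W^n(y|x)$. Keeping only $x'$ in the denominator of $j_\theta$, which is still computed from $\pi$, gives
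\[
j_\theta(x;y)\le-\log\pi(x')-\theta\lambda\le\log4\le nR.
\]
Hence $\eta\ge P_A^\lambda(\cC)/(4NV)$. Lemma~\ref{lem:distance} and \eqref{eq:large} now give $\eta\ge e^{-n\varepsilon}P_B(\cC)$, which proves \eqref{eq:goal}.

Finally, $\varepsilon=O(\log\theta/\theta)$ as $\theta\to\infty$, and $E$ is non-increasing.
\end{proof}

Both estimates hold for every large $n$, so the theorem is equally true with lower limits in the definitions of $E$ and $E_\theta$. Its hypothesis cannot simply be omitted. On the binary erasure channel $j_\theta$ does not depend on $\theta$, so the counterexample of \citet{acr} applies at every tilt.

\section{Channels with memory}
\label{sec:memory}

We now allow any finite set of messages $m$, with prior weights $\pi_m>0$ and strictly positive output laws $Q_m$ on $\cY^n$. The definitions of Section~\ref{sec:preliminaries} apply with $F(m,y)=\pi_mQ_m(y)$. Two positive laws touch exactly when they are equal, so we assume that \textit{the laws $Q_m$ are distinct}. Without this assumption, two equiprobable messages with the same law give $P_A=0$ and $P_B=\frac12$.

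\subsection{Finite memory}

\begin{theorem}\label{thm:markov}
Suppose $Q_m(y)=\prod_{i=1}^nQ_{m,i}(y_i|y_{i-r},\dots,y_{i-1})$, where indices below $1$ are omitted and every conditional probability is at least $w>0$. Then
\[
P_B\le\big(1+(r+1)w^{-(2r+1)}\big)P_A.
\]
\end{theorem}

\begin{proof}
For $m\ne m'$, the function $L_{mm'}=\log(Q_{m'}/Q_m)$ is not constant. Let $i(m,m')$ be the first coordinate on which it depends. Write $I_i=\{i,\dots,\min(i+r,n)\}$.

\textit{A tie can be broken within one window.} Let $i=i(m,m')$. There are $z,z'$ differing only at $i$ with $L_{mm'}(z)\ne L_{mm'}(z')$. The difference involves only the factors with indices in $I_i$, so it does not depend on coordinates after $i+r$. By the choice of $i$ it does not depend on coordinates before $i$ either. Thus $L_{mm'}$ remains non-constant however the coordinates outside $I_i$ are fixed.

Call $(m,y)$ \textit{exposed} if $m\in M(y)$ and there are $m'$ and $y'$ such that $F(m',y')>F(m,y')$ and $y'=y$ outside $I_{i(m,m')}$. By the previous paragraph, at most one member of $M(y)$ is unexposed. By \eqref{eq:ties}, $P_B-P_A$ is at most the mass of the exposed pairs. Charge each exposed pair to one corresponding $(m,y')$, which is counted in $P_A$.

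\textit{The window can almost be recovered.} Given $(m,y')$, let $i^\ast$ be the largest value of $i(m,m'')$ over messages $m''$ that strictly beat $m$ at $y'$. Suppose $(m,y)$ is charged to $(m,y')$ through the window $I_i$. Then $i\le i^\ast$. The message $m''$ attaining $i^\ast$ beats $m$ at $y'$ but not at $y$. So $L_{mm''}$ depends on a coordinate of $I_i$, and $i^\ast\le i+r$. At most $r+1$ windows are therefore possible.

\textit{Each window carries a bounded charge.} Changing the outputs in $I_i$ affects only the factors with indices from $i$ to $i+2r$. Their product at $y'$ is at least $w^{2r+1}$. Their product summed over all outputs in $I_i$ is at most $1$. The mass charged through one window is thus at most $w^{-(2r+1)}F(m,y')$. Summing over windows and over $(m,y')$ gives the result.
\end{proof}

The theorem covers additive Markov noise and finite intersymbol interference with quantised outputs, provided that all transition probabilities are positive and the codewords have distinct output laws.

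\subsection{A hidden state}

With a hidden state, every output can affect every comparison, so the window cannot be recovered in this way. A tie can still be broken by changing few outputs. The rank argument below adapts one used in identity testing for read-once branching programs \citep{agks}.

\begin{theorem}\label{thm:hidden}
Suppose $Q_m(y)=v_m^\top A_{m,1}(y_1)\cdots A_{m,n}(y_n)\mathbf 1$, where $v_m$ is a probability vector and every $A_{m,i}(z)$ is an invertible $\sigma\times\sigma$ matrix with entries in $[w,1]$, $w>0$. Then
\[
P_B\le\big(1+(n|\cY|/w)^{2\sigma-1}\big)P_A.
\]
\end{theorem}

\begin{proof}
Fix $y$ and distinct $m,m'\in M(y)$. The function $H=F(m,\cdot)-F(m',\cdot)$ is not identically zero, because $Q_m\ne Q_{m'}$. Using block-diagonal matrices, write
\[
H(z)=v^\top B_1(z_1)\cdots B_n(z_n)\mathbf 1,
\]
where each $B_i(z_i)$ is invertible and of size $2\sigma$. Choose $z$ with $H(z)\ne0$ at the least Hamming distance $k$ from $y$, and let $i_1<\dots<i_k$ be the coordinates in which they differ. Put
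\[
T_i=B_1(y_1)\cdots B_i(y_i),\qquad N_l=T_{i_l-1}B_{i_l}(z_{i_l})T_{i_l}^{-1},
\]
with $T_0$ the identity. For $J\subseteq\{1,\dots,k\}$, let $y^J$ equal $z$ at the coordinates $i_l$ with $l\in J$, and equal $y$ elsewhere. Then $H(y^J)=v^\top\big(\prod_{l\in J}N_l\big)T_n\mathbf 1$, with the product in increasing order.

Consider the matrix
\[
K_{ab}=\big(v^\top N_1\cdots N_a\big)\big(N_{b+1}\cdots N_kT_n\mathbf 1\big),\qquad 0\le a,b\le k.
\]
Its rank is at most $2\sigma$. Its diagonal entries equal $H(z)\ne0$. For $a<b$ the entry is $H(y^J)$ for a proper subset $J$, which is zero by the minimality of $k$. So $K$ has rank $k+1$, and $k\le2\sigma-1$.

It follows that every member of $M(y)$, with at most one exception, is strictly beaten at some $y'$ within distance $2\sigma-1$ of $y$. Changing one output changes $Q_m$ by a factor at most $1/w$, so $F(m,y)\le w^{-(2\sigma-1)}F(m,y')$. At most $(n|\cY|)^{2\sigma-1}$ outputs lie within that distance of a given $y'$. The claim follows from \eqref{eq:ties}.
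\end{proof}

Consider a Gilbert--Elliott channel with a positive state-transition matrix and both crossover probabilities in $(0,\frac12)$. Distinct codewords have distinct laws, since $x_i$ is the more likely value of $Y_i$. Each $A_{m,i}(z)$ is the state-transition matrix times a positive diagonal matrix. If the state-transition matrix is invertible, Theorem~\ref{thm:hidden} gives $P_B\le O(n^3)P_A$. If it is singular, the states are independent and Corollary~\ref{cor:bsc} applies. In both cases ties do not affect the error exponent.

\section{Discussion}
\label{sec:discussion}

On a memoryless channel without touching letters, a converse argument may discard all ties at the cost of a constant factor. The polynomial prefactor of the error probability is then preserved, as well as its exponent. The condition can be read off the channel matrix.

The penalised error also has an operational meaning. It is the failure probability of a list decoder, in the spirit of \citet{forney}, that keeps every word within a factor $e^\lambda$ of the best. By Theorem~\ref{thm:main}, such a list improves on a single decision by a factor at most $1/w$ when $\lambda<\lambda^\ast$. At $\lambda=\lambda^\ast$ it can remove all errors.

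\section{Limitations}
\label{sec:limitations}

\subsection{Unrestricted memory}

Invertibility cannot be dropped from Theorem~\ref{thm:hidden}. Let two equiprobable messages start a hidden bit at $0$ and at $1$. The first $n-1$ outputs are fair coin tosses. After a tail the bit is redrawn uniformly, and after a head it is flipped with probability $\frac14$. The last output is the bit seen through a BSC with crossover probability $\frac14$. The two laws are distinct, but they agree unless all tosses are heads. Hence $P_A\le2^{1-n}$, while $P_B\to\frac12$. We do not know whether the polynomial in Theorem~\ref{thm:hidden} can be replaced by a constant.

\subsection{Optimal codes}

Theorem~\ref{thm:pv} is a multi-letter characterisation and does not evaluate the reliability function. Also, the absence of touching letters is necessary for the statement about all codes, but we have not shown it to be necessary for the conclusion of Theorem~\ref{thm:pv}, since optimal inputs may avoid the touching pair.

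\section{Conclusion}
\label{sec:conclusion}

Whether decoder ties matter on a discrete memoryless channel is determined by two endpoints for each pair of letters. If they coincide for some pair, ties can account for all errors of a long code. If they never coincide, strict errors make up at least a fraction $\kappa_0>0$ of all errors, and this single-letter constant is optimal at every blocklength. In that case the generalised Poor--Verd\'u bound is exponentially tight, and its information-spectrum form converges to the reliability function at every continuity point as the tilt grows.

\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(2015)]{agks}
M.~Agrawal, R.~Gurjar, A.~Korwar and N.~Saxena. Hitting-sets for ROABP and sum of set-multilinear circuits. \textit{SIAM Journal on Computing}, 44(3), 2015.

\bibitem[Ahmadian(2026)]{source}
R.~Ahmadian. Minimal superior penalties: characterising and calibrating decision-aware proper scoring rules. arXiv:2611.03734, 2026.

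\bibitem[Ahmadian et~al.(2025)]{agw}
R.~Ahmadian, M.~Ghatee and J.~Wahlstr\"om. Superior scoring rules for probabilistic evaluation of single-label multi-class classification tasks. \textit{International Journal of Approximate Reasoning}, 182, 2025.

\bibitem[Alajaji et~al.(2002)]{acr}
F.~Alajaji, P.-N.~Chen and Z.~Rached. A note on the Poor--Verd\'u upper bound for the channel reliability function. \textit{IEEE Transactions on Information Theory}, 48(1), 2002.

\bibitem[Bondaschi et~al.(2022)]{bgd}
M.~Bondaschi, A.~Guill\'en i F\`abregas and M.~Dalai. Mismatched decoding reliability function at zero rate. \textit{IEEE Transactions on Information Theory}, 68(3), 2022. arXiv:2101.10238.

\bibitem[Chang et~al.(2020)]{ccah20}
L.-H.~Chang, P.-N.~Chen, F.~Alajaji and Y.~S.~Han. The asymptotic generalized Poor--Verd\'u bound achieves the BSC error exponent at zero rate. \textit{IEEE International Symposium on Information Theory}, 2020. arXiv:2001.01159.

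\bibitem[Chang et~al.(2022)]{ccah22}
L.-H.~Chang, P.-N.~Chen, F.~Alajaji and Y.~S.~Han. Decoder ties do not affect the error exponent of the memoryless binary symmetric channel. \textit{IEEE Transactions on Information Theory}, 68(6), 2022. arXiv:2007.04080.

\bibitem[Chang et~al.(2023)]{cca}
L.-H.~Chang, P.-N.~Chen and F.~Alajaji. On decoder ties for the binary symmetric channel with arbitrarily distributed input. \textit{Entropy}, 25(4), 2023. arXiv:2303.08175.

\bibitem[Chen and Alajaji(2012)]{ca}
P.-N.~Chen and F.~Alajaji. A generalized Poor--Verd\'u error bound for multihypothesis testing. \textit{IEEE Transactions on Information Theory}, 58(1), 2012. Version treating the reliability function: arXiv:1107.3474.

\bibitem[Forney(1968)]{forney}
G.~D.~Forney. Exponential error bounds for erasure, list, and decision feedback schemes. \textit{IEEE Transactions on Information Theory}, 14(2), 1968.

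\bibitem[Haim et~al.(2013)]{hke}
E.~Haim, Y.~Kochman and U.~Erez. The importance of tie-breaking in finite-blocklength bounds. arXiv:1302.2183, 2013.

\bibitem[Polyanskiy(2013)]{polyanskiy}
Y.~Polyanskiy. Saddle point in the minimax converse for channel coding. \textit{IEEE Transactions on Information Theory}, 59(5), 2013.

\bibitem[Poor and Verd\'u(1995)]{pv}
H.~V.~Poor and S.~Verd\'u. A lower bound on the probability of error in multihypothesis testing. \textit{IEEE Transactions on Information Theory}, 41(6), 1995.

\bibitem[Vazquez-Vilar et~al.(2016)]{vv}
G.~Vazquez-Vilar, A.~Tauste Campo, A.~Guill\'en i F\`abregas and A.~Martinez. Bayesian $M$-ary hypothesis testing: the meta-converse and Verd\'u--Han bounds are tight. \textit{IEEE Transactions on Information Theory}, 62(5), 2016.

\bibitem[Viterbi(1967)]{viterbi}
A.~J.~Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. \textit{IEEE Transactions on Information Theory}, 13(2), 1967.

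\end{thebibliography}

\end{document}
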